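# OPTIMAL TRANSPORTATION NETWORKS IN NONCONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study connected networks of bounded length which minimize the Monge–Kantorovich cost of moving one measure onto a different one. Travel along the network is free. Travel off it is charged by the geodesic distance of a bounded, possibly nonconvex, domain of $\mathbb R^n$. For measures vanishing on sets of finite length, we prove that every optimal network is a finite tree with only triple branching points in each of three cases: the boundary is $C^{1,1}$; the domain is planar and Lipschitz; the boundary is $C^1$ and the balls of radius $r$ around each point have mass $o(r)$. For every $n\ge3$ and $\alpha<1$ we construct a $C^{1,\alpha}$ domain and a measure on its boundary, vanishing on sets of finite length, whose unique optimal network has infinitely many endpoints and a branching point of infinite order.

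**Contents.** 1. Introduction. 2. Preliminaries on connected sets and geodesics. 3. Auxiliary constructions. 4. Existence of an atom. 5. Noncut points and absence of loops. 6. Branching points. 7. A network with infinitely many endpoints.

## 1. Introduction

A city with lakes, bays or blocks of buildings is not convex, and its inhabitants have to walk around these obstacles. We represent it by a bounded connected open set $\Omega\subset\mathbb R^n$, $n\ge2$, with Lipschitz boundary. The walking distance $d(x,y)$ is the length of a shortest path from $x$ to $y$ in $\bar\Omega$, and $\operatorname{dist}$ always refers to $d$. Two finite Borel measures $\varphi^\pm$ on $\bar\Omega$ describe homes and workplaces.

A *network* is a nonempty compact connected set $\Sigma\subset\bar\Omega$ along which one travels for free. A trip then costs
$$d_\Sigma(x,y):=\min\{d(x,y),\ \operatorname{dist}(x,\Sigma)+\operatorname{dist}(y,\Sigma)\}.$$
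A finite measure $\gamma\ge0$ on $\bar\Omega\times\bar\Omega$ is *admissible* if its marginals satisfy $\pi^+_\#\gamma-\pi^-_\#\gamma=\varphi^+-\varphi^-$ on $\bar\Omega\setminus\Sigma$. Let $MK(\Sigma)$ be the least value of $\int d_\Sigma\,d\gamma$ over admissible measures. For a given $l>0$ we consider the problem
$$\min\{MK(\Sigma):\ \Sigma\text{ a network},\ \mathcal H^1(\Sigma)\le l\}.\tag{1}$$
For $\varphi^-=0$ one has $MK(\Sigma)=\int\operatorname{dist}(x,\Sigma)\,d\varphi^+$, and (1) is the average distance problem of Buttazzo, Oudet and Stepanov [4]; see the survey [7].

Buttazzo and Stepanov [5] posed (1) with the geodesic distance and proved that it has a solution. For *convex* $\Omega\subset\mathbb R^2$ and distinct $\varphi^\pm\in L^p$, $p>4/3$, they showed that solutions have no loops, finitely many endpoints, and only triple branching points. The crucial step is that some single point of the network is used by a positive mass of passengers. Such a point is called an atom.

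Later work on this description concerns the Euclidean distance. Paolini and Stepanov [12] excluded loops in every dimension, and Stepanov [13] obtained the rest of the description assuming that an atom exists. Lu and Slepčev [8] treated the problem with penalized length. O'Brien, Kobayashi and Kim [11] found an atom in every dimension for the cost $\operatorname{dist}^p$ with $p=2$ or $p>(3+\sqrt5)/2$. The closest result to ours is due to O'Brien [10, Theorems 1.6 and 1.7]. It gives the full description in $\mathbb R^n$ for a class of costs including the distance itself, provided that the balls $B_r(x)$ have mass $o(r)$ for every $x$.

Here we remove convexity. The boundary then restricts the deformations of a network. Moreover, the distance from a point need not be semiconcave with a linear modulus near an obstacle, even a smooth one [1]. It turns out that the answer depends on the regularity of $\partial\Omega$. In the statement below, $\psi$ is the distribution of the points where passengers enter or leave the network; it is defined in Section 3.

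**Theorem 1.1.** *Let $\varphi^+\ne\varphi^-$ vanish on sets of finite length, and let $\Sigma$ solve (1). Assume one of the following conditions:*

- (A) *$\partial\Omega$ is of class $C^{1,1}$;*
- (B) *$n=2$ and $\partial\Omega$ is Lipschitz;*
- (C) *$\partial\Omega$ is of class $C^1$, and $\varphi^\pm(B_r(x))=o(r)$ as $r\to0$ for every $x$.*

*Then:*

1. *$\mathcal H^1(\Sigma)=l$, and $\Sigma$ is a finite tree, that is, a finite topological graph without loops;*
2. *every endpoint $p$ satisfies $\psi(\{p\})\ge c_0\max_z\psi(\{z\})>0$, where $c_0$ depends only on $\Omega$;*
3. *every branching point has order three. At branching points in $\Omega$, and in cases (A) and (C) at all of them, the branches meet at $120$ degrees in the sense of Theorem 6.1.*

Cases (A) and (B) allow arbitrary $L^1$ densities, and (C) allows densities in $L^{n/(n-1)}$. Convex domains reduce to (A): the projection onto $\bar\Omega$ is then 1-Lipschitz, so a solution remains optimal in any ball containing $\Omega$.

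**Theorem 1.2.** *Let $n\ge3$ and $0<\alpha<1$. There are a bounded domain $\Omega\subset\mathbb R^n$ of class $C^{1,\alpha}$, a finite measure $\varphi^+\ll\mathcal H^2$ on $\partial\Omega$, and $l>0$, such that (1) with $\varphi^-=0$ has exactly one solution. This solution consists of infinitely many segments which have one end in common and are otherwise disjoint.*

Thus $C^{1,1}$ in (A) cannot be replaced by any $C^{1,\alpha}$ with $\alpha<1$, case (B) does not extend to $n\ge3$, and the condition on balls in (C) cannot be omitted. The measure in Theorem 1.2 is singular with respect to $\mathcal L^n$. We do not decide whether such an example exists with an $L^1$ density.

The passage from an atom to the structure of the network (Sections 5 and 6) follows the scheme of [5, 13]. The idea that, without atoms, the directions of arrival must balance at almost every point comes from the barycentre field method of [10, 11]; see also [6]. Case (C) adapts the local strategy of [10]. For (A) we move two nearby points of the network in opposite directions, tangentially to the boundary, and let each passenger choose between them. Case (B) rests on a separation argument. In Theorem 1.2 this choice is made expensive by a Cantor family of shallow grooves in the boundary.

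## 2. Preliminaries on connected sets and geodesics

Balls, diameters and $\mathcal H^1$ are Euclidean unless otherwise stated. Since $\partial\Omega$ is Lipschitz, there is $\Lambda\geq1$ with
$$|x-y|\le d(x,y)\le\Lambda|x-y|.\tag{2}$$
A *geodesic* is a shortest path parametrized by arclength. We write $y=(y',y_n)$. For disintegration, Besicovitch differentiation and the area formula we refer to [2].

A *continuum* is a nonempty compact connected set. A point of a continuum is *noncut* if its removal leaves a connected set. We use the following known facts.

- (a) A continuum of finite length is a Lipschitz image of $[0,1]$. Hence it is arcwise connected and locally connected [3, Chapter 4].
- (b) A continuum with more than one point has at least two noncut points. If it has only finitely many, then it is a finite tree and they are its endpoints [9, Chapters VI and IX].
- (c) If a continuum $\Sigma$ is not contained in a closed set $Q$, then every component of $\Sigma\cap Q$ meets $\partial Q$ [9, Chapter V].
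- (d) Let $p$ be a noncut point of a locally connected continuum $\Sigma\neq\{p\}$. There are connected relatively open sets $D_j\ni p$ such that $\operatorname{diam}D_j\to0$ and each $\Sigma\setminus D_j$ is a continuum [5, Lemma 6.1].

**Lemma 2.1.** *Let $\Sigma$ be a network of finite length, let $D\subset\Sigma$ be such that $\Sigma\setminus D$ is a continuum, and let $0<\varepsilon\le\mathcal H^1(D)$. There is a continuum $\Sigma'$ with $\Sigma\setminus D\subset\Sigma'\subset\Sigma$ and $\mathcal H^1(\Sigma\setminus\Sigma')=\varepsilon$. Moreover, $\operatorname{dist}(y,\Sigma')\le\varepsilon$ for all $y\in\Sigma$.*

PROOF: Take a Lipschitz map $f$ of $[0,1]$ onto $\Sigma$ with $f(0)\notin D$. The length of $(\Sigma\setminus D)\cup f([0,t])$ is continuous in $t$, so one of these sets can serve as $\Sigma'$. An arc in $\Sigma$ from $y$ to its first point in $\Sigma'$ has length at most $\varepsilon$. □

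**Lemma 2.2.** *Let $\gamma$ be a geodesic of a set which, near $\gamma$, coincides with the epigraph of an $L$-Lipschitz function. If $v_n\ge L|v'|$, then $\dot\gamma\cdot v$ is nonincreasing. In particular, $\dot\gamma$ has one-sided limits at all times, including the initial one.*

PROOF: For smooth compactly supported $f\ge0$ and small $\varepsilon>0$, the path $\gamma+\varepsilon fv$ stays in the epigraph. Differentiating its length gives $\int\dot f\,\dot\gamma\cdot v\ge0$. The last assertion follows because such vectors $v$ span $\mathbb R^n$. □

## 3. Auxiliary constructions

In Sections 3–6, $\Sigma$ solves (1), and $\varphi^+\ne\varphi^-$ vanish on sets of finite length. The first lemma is the reduction of [5, Section 4], with a proof that does not use convexity.

**Lemma 3.1.** *There is a nonzero measure $\mu\le\varphi^++\varphi^-$ such that $\Sigma$ minimizes*
$$F(\Sigma'):=\int\operatorname{dist}(x,\Sigma')\,d\mu(x)$$
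*among networks of length at most $l$.*

PROOF: Fix $o\in\Sigma$. The function $d_\Sigma$ is a metric on the space obtained by collapsing $\Sigma$ to a point. By the Kantorovich–Rubinstein theorem in that space, $MK(\Sigma)$ is attained by a measure $\gamma$ with marginals $\varphi^\pm+\varphi^\mp(\bar\Omega)\delta_o$.

Let $\gamma_r$ be the restriction of $\gamma$ to the pairs with $d(x,y)<\operatorname{dist}(x,\Sigma)+\operatorname{dist}(y,\Sigma)$. Neither point of such a pair lies in $\Sigma$, so $\mu^\pm:=\varphi^\pm-\pi^\pm_\#\gamma_r\ge0$. Set $\mu:=\mu^++\mu^-$. For any network $\Sigma'$ we may keep $\gamma_r$ and couple $\mu^\pm$ with nearest points of $\Sigma'$. This gives
$$MK(\Sigma')\le\int d(x,y)\,d\gamma_r+F(\Sigma'),$$
with equality for $\Sigma'=\Sigma$. Hence $\Sigma$ minimizes $F$.

Suppose $\mu=0$. Then $\gamma_r$ has the distinct marginals $\varphi^\pm$, so its support contains a pair $(x_0,y_0)$ with $x_0\ne y_0$. Let $\Sigma'$ be a short initial piece of a geodesic from $x_0$ to $y_0$. We have $d_{\Sigma'}\le d$, with strict inequality near $(x_0,y_0)$. Therefore $MK(\Sigma')<\int d(x,y)\,d\gamma_r=MK(\Sigma)$, a contradiction. □

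Note that $\mu(\Sigma)=0$. By measurable selection we choose, in a Borel way, a nearest point $k(x)\in\Sigma$ to $x$ and a geodesic $\gamma_x$ from $k(x)$ to $x$. Thus $\operatorname{dist}(\gamma_x(t),\Sigma)=t$. We put
$$\psi:=k_\#\mu,\qquad \mu=\int\mu_z\,d\psi(z),$$
where $\mu_z$ is a probability measure carried by $k^{-1}(z)$. Our results hold for any such choices.

**Lemma 3.2.** *There is $c_0=c_0(\Omega)\in(0,1)$ with the following property. Let $z\in\Sigma$ and $\varepsilon>0$. Let $A$ be a Borel set on which $d(k(x),z)\le\varepsilon/2\le\operatorname{dist}(x,\Sigma)$. Then there is a path $W\subset\bar\Omega$ starting at $z$, of length at most $\varepsilon$, with*
$$\int_A\big(\operatorname{dist}(x,\Sigma)-\operatorname{dist}(x,W)\big)_+\,d\mu\ge c_0\,\varepsilon\,\mu(A).$$
*In particular, as $\varepsilon\to0$, such a path can save $c_0\varepsilon(\psi(\{z\})-o(1))$ on the set $k^{-1}(z)$.*

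PROOF: The points $\gamma_x(\varepsilon/2)$, $x\in A$, lie in $\{d(\cdot,z)\le\varepsilon\}$. By (2), this set splits into at most $N=N(n,\Lambda)$ Borel pieces of $d$-diameter at most $\varepsilon/4$. One piece contains $\gamma_x(\varepsilon/2)$ for a part of $A$ of measure at least $\mu(A)/N$. A geodesic from $z$ to this piece saves at least $\varepsilon/4$ for each such $x$. So $c_0=1/(4N)$ works. The last assertion follows from $\mu(\Sigma)=0$. □

The next lemma says that, in the absence of atoms, additional length gives no gain of first order.

**Lemma 3.3.** *Suppose that $\psi$ has no atoms. There is $\rho_0>0$ such that the following holds for every open ball $B$ of radius less than $\rho_0$. If $\Phi_i:\Sigma\to\bar\Omega$ are continuous, equal to the identity outside $B$, and*
$$\mathcal H^1(\Phi_i(\Sigma\cap B))\le\mathcal H^1(\Sigma\cap B)+\varepsilon_i,\qquad 0<\varepsilon_i\to0,$$
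*then*
$$\liminf_{i\to\infty}\frac1{\varepsilon_i}\int_{k^{-1}(B)}\big(\operatorname{dist}(x,\Phi_i(\Sigma\cap B))-\operatorname{dist}(x,\Sigma)\big)\,d\mu\ge0.$$

PROOF: Since $\psi\ne0$ has no atoms, $\Sigma$ is not a point. Let $2\rho_0$ be the Euclidean distance between two noncut points. One of them, say $p$, lies outside $\bar B$. Fix a set $D_j\ni p$ from (d) at positive distance from $B$. For large $i$, let $\Sigma_i'$ be given by Lemma 2.1 with $D=D_j$ and $\varepsilon=\varepsilon_i$.

The network $\Phi_i(\Sigma'_i)$ has length at most $l$. When it replaces $\Sigma$, points with $k(x)\in D_j$ lose at most $\varepsilon_i$, and points with $k(x)\notin B\cup D_j$ lose nothing. By optimality, the lower limit is at least $-\psi(D_j)$. This tends to zero as $j\to\infty$. □

**Lemma 3.4.** *Suppose that $\psi$ has no atoms. Let $B=B_\rho(z_0)$, $\rho<\rho_0$, and let $\bar\Omega$ coincide in $B_{3\rho}(z_0)$ with a Lipschitz epigraph $\{y_n\ge g(y')\}$. For $k(x)\in B$ put*
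$$J(x):=\limsup_{t\to0^+}\frac{d(x,k(x)+te_n)-d(x,k(x))}{t}.$$
*Then $\int\xi(k(x))J(x)\,d\mu\ge0$ for every Lipschitz $\xi\ge0$ with compact support in $B$. Moreover,*
$$J(x)\le-\,e_n\cdot\frac{\gamma_x(\delta)-k(x)}{\delta}\qquad\text{for }0<\delta\le\min\{\rho,\operatorname{dist}(x,\Sigma)\}.\tag{3}$$

PROOF: The maps $y\mapsto y+t\xi(y)e_n$ increase length by $O(t)$, and the quotients defining $J$ lie in $[-1,1]$. Lemma 3.3 and Fatou's lemma give the first assertion. To obtain (3), estimate the length of the path $s\mapsto\gamma_x(s)+t(1-s/\delta)e_n$, $0\le s\le\delta$, by means of
$$|e+f|\le1+e\cdot f+|f|^2/2\qquad(|e|=1).\tag{4}$$
□

## 4. Existence of an atom

**Theorem 4.1.** *Under any of the conditions (A), (B), (C), the measure $\psi$ has an atom.*

The three lemmas below prove the three cases.

**Lemma 4.1.** *If $\psi$ has no atoms, then $\psi(\Omega)=0$ and $\partial\Omega$ is not of class $C^{1,1}$.*

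PROOF: We derive a contradiction in two cases simultaneously.

*Interior case: $\psi(\Omega)>0$.* Place the origin in $\Omega\cap\operatorname{supp}\psi$. Put $P=\mathbb R^n$, $V(y)w=w$ and $M=0$.

*Boundary case: $\psi(\Omega)=0$ and $\partial\Omega\in C^{1,1}$.* Place the origin in $\operatorname{supp}\psi\subset\partial\Omega$. Choose coordinates in which $\bar\Omega$ is locally $\{y_n\ge g(y')\}$, with $g(0)=0$ and $\nabla g(0)=0$. Put
$$P=\mathbb R^{n-1}\times\{0\},\qquad V(y)w=w+(\nabla g(y')\cdot w')e_n,\qquad M=\operatorname{Lip}\nabla g.$$

In both cases let $\Pi$ be the orthogonal projection onto $P$. Fix a small $\rho>0$ and put
$$B=B_\rho(0),\qquad Z=B\cap\operatorname{supp}\psi,\qquad A=k^{-1}(Z)\setminus\Sigma.$$
Then $\mu(A)=\psi(B)>0$. By Taylor's formula,
$$T(y,w):=y+V(y)w+M|w|^2e_n\in\bar\Omega$$
whenever $y\in\bar\Omega\cap B_{2\rho}(0)$, $w\in P$ and $|w|\le3\rho$.

*Step 1. An upper bound for the distance.* For $x\in A$ let $\delta=\delta(x):=\min\{\rho,\operatorname{dist}(x,\Sigma)\}$ and $\chi(t)=1-t/\delta$. Define $q_x\in P$ by
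$$q_x\cdot w=\int_0^\delta\dot\gamma_x\cdot\frac{d}{dt}\big(\chi V(\gamma_x)w\big)\,dt,\qquad w\in P.$$
Since $V$ is Lipschitz, the derivative under the integral is bounded by $C|w|/\delta$. In particular, $q_x$ is a bounded Borel function of $x$. The path $t\mapsto T(\gamma_x(t),\chi(t)w)$ joins $T(k(x),w)$ to $\gamma_x(\delta)$ in $\bar\Omega$. By (4), its length is at most $\delta+q_x\cdot w+C|w|^2/\delta$.

Now let $y\in Z$, $w\in P$, $|w|\le\rho$. The points $T(y,w)$ and $T(k(x),\Pi(y-k(x))+w)$ differ by at most $C(|y-k(x)|^2+|w|^2)$. Indeed, in the interior case they coincide. In the boundary case they have the same projection on $P$, and both lie within this vertical distance of the graph of $g$. Using (2), we get
$$d(x,T(y,w))\le\operatorname{dist}(x,\Sigma)+q_x\cdot(y-k(x)+w)+C\,\frac{|y-k(x)|^2+|w|^2}{\delta(x)}.\tag{5}$$

*Step 2. The vector $q_x$ is nonzero on a set of positive measure.* Put $n_x=(\gamma_x(\delta)-k(x))/\delta$. Then $|n_x|\ge1/\Lambda$, and the definition of $q_x$ gives $|q_x+\Pi n_x|\le3M\rho$. This settles the interior case.

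In the boundary case we also have $n_x\cdot e_n\ge-2M\rho$, because $k(x)\in\partial\Omega$ and $\gamma_x(\delta)\in\bar\Omega$. For small $\rho$, therefore, $q_x=0$ forces $n_x\cdot e_n>0$, and hence $J(x)<0$ by (3). By Lemma 3.4 this cannot hold almost everywhere in $A$.

Fix a unit vector $v\in P$ with $\int_A|q_x\cdot v|\,d\mu>0$.

*Step 3. Balance of directions.* For a unit vector $w\in P$ and a Lipschitz function $u$ with compact support in $B$ and $|u|\le\rho$, put $\Phi_{u,w}(y)=T(y,u(y)w)$ in $B$, and extend it by the identity. The area formula and (4) give
$$\mathcal H^1(\Phi_{u,w}(\Sigma\cap B))\le\mathcal H^1(\Sigma\cap B)+L_w(u)+C(\|u\|_\infty+\operatorname{Lip}u)^2\,\mathcal H^1(\Sigma\cap\operatorname{supp}u).\tag{6}$$
Here $L_w(u)=\int_\Sigma\tau\cdot\partial_\tau(uVw)\,d\mathcal H^1$ is linear in $u$, and $\tau$ is the unit tangent of $\Sigma$.

Take $u=t\xi$ with $\xi$ fixed and $t\to0^+$. Both the added length and the displacement are $O(t)$. Lemma 3.3, inequality (5) with $y=k(x)$, and Fatou's lemma yield $\int_A\xi(k(x))\,q_x\cdot w\,d\mu\ge0$. Since $\xi$ and $w$ are arbitrary,
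$$\int q_x\,d\mu_z(x)=0\qquad\text{for $\psi$-a.e. }z\in Z.$$

For such a point $z$ consider the convex cone
$$\mathcal K_z=\{q\in P:\ \text{there is }C'\text{ with }q\cdot(y-z)\ge-C'|y-z|^2\text{ for all }y\in Z\}.$$
By (5) with $w=0$, it contains $q_x$ for $\mu_z$-a.e. $x$. Let $E_z$ be the smallest linear subspace containing $q_x$ for $\mu_z$-a.e. $x$. If $\mathcal K_z\cap E_z\ne E_z$, then some nonzero linear form on $E_z$ is nonnegative on $\mathcal K_z\cap E_z$. Its value at $q_x$ has mean zero, so it vanishes $\mu_z$-a.e. This contradicts the choice of $E_z$.

Hence also $-q_x\in\mathcal K_z$ for $\mu_z$-a.e. $x$. It follows that
$$\Theta(x):=\frac1{\delta(x)}+\sup_{y\in Z\setminus\{k(x)\}}\frac{|q_x\cdot(y-k(x))|}{|y-k(x)|^2}<\infty\qquad\text{for $\mu$-a.e. }x\in A.$$

*Step 4. Two opposite displacements.* Let $C_1$ be a large constant, depending only on $\Lambda$ and the constants above. For $N,K>0$ define on $A$
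$$h(x)=\begin{cases}|q_x\cdot v|-C_1N/K,&\Theta(x)\le N,\\ -C_1,&\Theta(x)>N.\end{cases}$$
Choose first $N$ and then $K$ so large that $\int_Ah\,d\mu>0$.

The signed measure $\theta=k_\#(h\mu\llcorner A)$ is absolutely continuous with respect to $\psi$ and has positive total mass. Differentiating it with respect to $m:=\psi+\mathcal H^1\llcorner\Sigma$, we find $z\in Z$ and $c>0$ such that
$$\theta(\bar B_r(z))\ge c\,m(\bar B_r(z))>0\qquad\text{for all small }r.$$
As $z$ is not an atom, there are points $z'\in Z$ with $s:=|z'-z|>0$ arbitrarily small. Put $a=Ks^2$, so that $a\le s$ for small $s$, and
$$u(y)=\pm a\Big[\big(1-2|y-z|/s\big)_+-\big(1-2|y-z'|/s\big)_+\Big].$$
Choose the sign so that $L_v(u)\le0$, and let $\Phi=\Phi_{u,v}$. Since $(a/s)^2=Ka$, inequality (6) shows that $\Phi$ adds at most the length
$$\varepsilon:=CKa\,m(\bar B_{2s}(z)).$$

Let $x\in A$ with $k(x)\in\bar B_{2s}(z)$. We claim that
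$$\operatorname{dist}(x,\Phi(\Sigma\cap B))-\operatorname{dist}(x,\Sigma)\le-a\,h(x).$$
If $\Theta(x)>N$, this follows from $d(\Phi(k(x)),k(x))\le C_1a$. Suppose $\Theta(x)\le N$. Whichever sign was chosen, one of the points $y\in\{z,z'\}$ satisfies $u(y)\,q_x\cdot v=-a|q_x\cdot v|$. Since $|y-k(x)|\le3s$, inequality (5) bounds the left side by
$$-a|q_x\cdot v|+9Ns^2+CN(9s^2+a^2)\le-a\,h(x).$$
This proves the claim.

For all other $x\in A$ the point $k(x)$ is not moved. So the integral in Lemma 3.3 is at most $-a\,\theta(\bar B_{2s}(z))\le-c\varepsilon/(CK)$. As $z'\to z$, this contradicts that lemma. □

**Lemma 4.2.** *If $n=2$, then $\psi$ has an atom.*

PROOF: Suppose not. By Lemma 4.1, $\psi$ is carried by $\partial\Omega$. Choose coordinates and a ball $B$ as in Lemma 3.4, centred on $\operatorname{supp}\psi$.

A closed subset of a line has only countably many points that are isolated from at least one side. Hence, for almost every $x\in k^{-1}(B)$, we have $x\notin\Sigma$, and $z=k(x)$ is a limit of points of $\Sigma\cap\partial\Omega$ from both sides along the boundary. It suffices to show that $J(x)<0$ for such $x$, since this contradicts Lemma 3.4.

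We claim that $B_t(\gamma_x(t))\subset\Omega$ for arbitrarily small $t>0$. Otherwise, for all small $t$, a Euclidean nearest point $z_t\in\partial\Omega$ to $\gamma_x(t)$ satisfies $|z_t-\gamma_x(t)|<t$. The segment $[\gamma_x(t),z_t]$ lies in $\bar\Omega$. It misses $\Sigma$, because $\operatorname{dist}(\gamma_x(t),\Sigma)=t$. In particular $z_t\ne z$, while $z_t\to z$. So there are arbitrarily small $t'<t$ and a point $y\in\Sigma\cap\partial\Omega$ whose abscissa lies strictly between those of $z_{t'}$ and $z_t$.

Go from $z_t$ to $\gamma_x(t)$, then along $\gamma_x$ to $\gamma_x(t')$, and then to $z_{t'}$. Close this path below the boundary graph by two vertical segments and a horizontal one. The resulting closed curve misses $\Sigma$ and has diameter $O(t)$. It crosses the downward vertical ray from $y$ exactly once, so it winds around $y$. Since $\Sigma$ is connected, $\operatorname{diam}\Sigma=O(t)$. This is impossible for small $t$, and the claim follows.

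For $t$ as in the claim, $z$ lies on $\partial B_t(\gamma_x(t))$. Near $z$, this disc misses an open cone with vertex $z$ and axis $-e_2$, since such a cone lies outside $\bar\Omega$. Therefore $e_2\cdot(\gamma_x(t)-z)>0$, and $J(x)<0$ by (3). □

**Lemma 4.3.** *Under condition (C), $\psi$ has an atom.*

PROOF: Suppose not. Again $\psi$ is carried by $\partial\Omega$. Let $\nu$ be the inner unit normal.

*Step 1. Geodesics are uniformly $C^1$.* Let $\eta\in(0,1)$. In every sufficiently small ball meeting $\partial\Omega$, the set $\bar\Omega$ is the epigraph of an $\eta$-Lipschitz function in suitable coordinates. Consequently $d(y,\tilde y)/|y-\tilde y|\to1$ uniformly as $|y-\tilde y|\to0$.

Let $\gamma$ be a geodesic in such a ball, and let $t<\tilde t$ be interior continuity points of $\dot\gamma$. By Lemma 2.2, the vector $w=\dot\gamma(t)-\dot\gamma(\tilde t)$ satisfies $|w'|\le\eta w_n$. If $\gamma$ does not touch $\partial\Omega$ during $[t,\tilde t]$, then $w=0$. Otherwise $\gamma$ is straight before the first contact in this interval and after the last one. This gives $\dot\gamma(t)\cdot e_n\le\eta$ and $\dot\gamma(\tilde t)\cdot e_n\ge-\eta$. Thus $|w|\le4\eta$ in either case, and the derivatives of all geodesics have a common modulus of continuity.

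Put $n_x=\dot\gamma_x(0)$. For every $\eta>0$ there is $K$ such that, for all small $\varepsilon$,
$$d(x,y)\le\operatorname{dist}(x,\Sigma)-n_x\cdot(y-k(x))+\eta\varepsilon\tag{7}$$
whenever $y\in\bar\Omega$, $|y-k(x)|\le2\varepsilon$ and $\operatorname{dist}(x,\Sigma)\ge K\varepsilon$. Indeed, uniformly in $x$ and $y$,
$$d(\gamma_x(K\varepsilon),y)=|K\varepsilon n_x-(y-k(x))|+o(\varepsilon)\le K\varepsilon-n_x\cdot(y-k(x))+2\varepsilon/K+o(\varepsilon).$$
If $0<\operatorname{dist}(x,\Sigma)<K\varepsilon$, then (7) still holds with $2\Lambda+2$ in place of $\eta$.

*Step 2. Balance of directions.* Put $b(z)=\int n_x\,d\mu_z$. If $v$ is a unit vector with $v\cdot\nu(z_0)>0$, then near $z_0$ the set $\bar\Omega$ is a Lipschitz epigraph in the direction $v$. Lemma 3.4, with $\delta\to0$ in (3), gives $b(z)\cdot v\le0$ for $\psi$-a.e. $z$ near $z_0$. Using countably many vectors and neighbourhoods, we see that $b(z)$ is a nonpositive multiple of $\nu(z)$ for $\psi$-a.e. $z$. But $n_x\cdot\nu(k(x))\ge0$. Hence $b=0$ $\psi$-a.e.

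*Step 3. Little mass arrives near a noncut point.* Let $p$ be noncut, let $D=D_j$ be as in (d), and put $\varepsilon=\operatorname{diam}D\le\mathcal H^1(D)$. We show that $\psi(D)=o(\varepsilon)$ as $j\to\infty$. This is clear if $p\in\Omega$, so let $p\in\partial\Omega$.

Fix unit vectors $v_1,\dots,v_N$ with $v_i\cdot\nu(p)>0$, such that every unit vector $e$ with $e\cdot\nu(p)\ge-1/10$ satisfies $e\cdot v_i\ge1/2$ for some $i$. For large $j$, one of them, say $v$, satisfies $n_x\cdot v\ge1/2$ on a set $A'\subset k^{-1}(D)$ with $\mu(A')\ge\psi(D)/N$. Take $y_0\in\bar D\setminus D$. For large $j$ the set $(\Sigma\setminus D)\cup[y_0,y_0+\varepsilon v]$ is a network of length at most $l$.

Apply (7) with $y=y_0+\varepsilon v$ on $A'$, and with $y=y_0$ on the rest of $k^{-1}(D)$. By Step 2, the integral of $n_x\cdot(y_0-k(x))$ over $k^{-1}(D)$ is zero. Optimality gives
$$0\le-\frac{\varepsilon\,\psi(D)}{2N}+\eta\varepsilon\,\psi(D)+C\varepsilon\,\mu(B_{(K+2)\varepsilon}(p)).$$
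Taking $\eta=1/(4N)$ and using (C), we get $\psi(D)=o(\varepsilon)$.

*Step 4. Conclusion.* Choose $\delta_0>0$ such that $\psi_0:=k_\#(\mu\llcorner\{\operatorname{dist}(\cdot,\Sigma)\ge\delta_0\})\ne0$. Differentiating $\mathcal H^1\llcorner\Sigma$ with respect to $\psi_0$, we find $z\in\Sigma\setminus\{p\}$ and $c>0$ with
$$\psi_0(\bar B_r(z))\ge c\,\mathcal H^1(\Sigma\cap\bar B_r(z))\ge cr\qquad\text{for small }r.$$
Take $r=\varepsilon/(2\Lambda)$. Lemma 3.2 provides a path $W$ from $z$, of length at most $\varepsilon$, which saves at least $c'\varepsilon^2$. Removing $D$ costs at most $\Lambda\varepsilon\psi(D)=o(\varepsilon^2)$. So $(\Sigma\setminus D)\cup W$ is better than $\Sigma$ for large $j$, a contradiction. □

## 5. Noncut points and absence of loops

In this section and the next, $\Omega$ may be any Lipschitz domain.

**Theorem 5.1.** *Suppose that $\psi$ has an atom, and let $z$ be a heaviest one. Then $\mathcal H^1(\Sigma)=l$, and $\psi(\{p\})\ge c_0\psi(\{z\})$ for every noncut point $p$. In particular, $\Sigma$ is a finite tree.*

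PROOF: If $\mathcal H^1(\Sigma)<l$, then adding the path of Lemma 3.2 at $z$ decreases $F$. So $\mathcal H^1(\Sigma)=l$.

Let $p\ne z$ be noncut, and take a set $D_j\not\ni z$ from (d). Remove the length $\varepsilon$ from $D_j$ by Lemma 2.1, and spend it at $z$ by Lemma 3.2. Optimality gives
$$0\le\varepsilon\,\psi(D_j)-c_0\varepsilon\big(\psi(\{z\})-o(1)\big).$$
Divide by $\varepsilon$, and let $\varepsilon\to0$ and then $j\to\infty$. This proves the bound, which is trivial for $p=z$. As $\psi$ is finite, there are finitely many noncut points, and (b) applies. □

## 6. Branching points

**Theorem 6.1.** *Suppose that $\psi$ has an atom. Let $p$ be a point of order $m\ge3$ of the tree $\Sigma$, and let $\beta_1,\dots,\beta_m$ parametrize its branches by arclength, starting from $p$.*

1. *If $p\in\Omega$, or if $\partial\Omega$ is $C^1$, then $m=3$. As $t\to0$, the lengths of the vectors $(\beta_i(t)-p)/t$ tend to $1$ and their mutual angles tend to $2\pi/3$.*
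2. *If $n=2$, then $m=3$ also when $p\in\partial\Omega$.*

PROOF: *Step 1.* Every network containing $p,\beta_1(t),\dots,\beta_m(t)$ has length at least $mt-o(t)$.

Otherwise there are $b>0$ and such networks $S_t$ of length at most $(m-b)t$, along a sequence $t\to0$. Replace $U_t=\bigcup_i\beta_i((0,t))$ by $S_t$, and spend the length $bt$ at an atom $z$ by Lemma 3.2. For small $t$ we have $z\notin U_t$, and the result is a network of length at most $l$. The change of $F$ is at most
$$t\,\psi(U_t)-c_0bt\big(\psi(\{z\})-o(1)\big).$$
This is negative for small $t$, because $\bigcap_tU_t=\emptyset$.

*Step 2.* Let $p=0$ and $t_j\to0$. Along a subsequence, the curves $\beta_i(t_j\,\cdot)/t_j$ converge locally uniformly to 1-Lipschitz curves $\beta_i^\infty$. The sets $\bar\Omega/t_j$ converge to a set $E$, which is either $\mathbb R^n$ or the epigraph of a locally uniform limit of the rescaled boundary functions. For all $t>0$,
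$$\text{every continuum in $E$ containing }0,\beta_1^\infty(t),\dots,\beta_m^\infty(t)\text{ has length at least }mt.\tag{8}$$
Indeed, a shorter one could be lifted by $o(1)$ and rescaled into $\bar\Omega$. By (2) it could then be joined to $0$ and to the points $\beta_i(t_jt)$ with extra length $o(t_j)$, contrary to Step 1. By (8), each $\beta_i^\infty$ is a geodesic of $E$.

*Step 3.* In the first case of the theorem, $E$ is the whole space or a half-space. Hence $\beta_i^\infty(t)=tv_i$ with $|v_i|=1$. Two segments meeting at an angle less than $2\pi/3$ can be replaced by a shorter connection inside the triangle they span. So (8) gives $v_i\cdot v_j\le-1/2$ for $i\ne j$, and
$$0\le\Big|\sum_i v_i\Big|^2\le m-\frac{m(m-1)}2.$$
Thus $m=3$ and all angles equal $2\pi/3$. The sequence $t_j$ was arbitrary, which proves the first assertion.

*Step 4.* Let $n=2$ and $p\in\partial\Omega$. By Lemma 2.2, each $\beta_i^\infty$ has an initial unit velocity $v_i$. A second rescaling, as in Step 2, gives a Lipschitz epigraph $E'$ which contains the rays $t\mapsto tv_i$ and in which they satisfy (8).

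Measure the angles of the $v_i$ from $e_2$. They lie in $(-\pi,\pi)$, and $E'$ contains the sector between $e_2$ and each $v_i$. If $m\ge4$, two consecutive angles differ by less than $2\pi/3$, and the sector between the two rays lies in $E'$. This contradicts (8) as before. □

Theorem 1.1 follows from Theorems 4.1, 5.1 and 6.1.

## 7. A network with infinitely many endpoints

We now prove Theorem 1.2. Fix $n\ge3$ and $\alpha\in(0,1)$. In this section $\Sigma$ denotes an arbitrary competitor. We write
$$y=(s,u,z,y'')\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^{n-3},\qquad y^\perp=(u,z,y'').$$
The first coordinate of $y$ is denoted by $s(y)$, and $e$ is the unit vector of the $s$-axis.

The first lemma constructs a small grooved dent. Its inhabitants can gain only a power greater than one of the extra length spent on them.

**Lemma 7.1.** *There is $\kappa=\kappa(\alpha)\in(0,1)$ with the following property. For all $r,\eta\in(0,1)$ there are*

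- *a function $g(s,u,y'')\le0$, supported in the open ball of radius $r$, with $\|g\|_{C^{1,\alpha}}\le\eta$, and*
- *a probability measure $\mu_0\ll\mathcal H^2$ on the part of the graph of $g$ in $B_r(0)$,*

*such that, whenever $\bar\Omega$ coincides with $\{z\ge g\}$ in $B_r(0)$, the segment $I=[-re,re]$ satisfies:*

1. *$\operatorname{dist}(x,I)\le\eta$ for $\mu_0$-a.e. $x$;*
2. *if $\Sigma$ is a network of finite length, $Q\supset B_r(0)$ is closed, and $\Gamma\subset\Sigma\cap Q$ is an arc with $s(\Gamma)\supset[-r,r]$, then*
$$\int\big(\operatorname{dist}(x,I)-\operatorname{dist}(x,\Sigma)\big)\,d\mu_0\le\eta E^{1+\kappa},\qquad E:=\mathcal H^1(\Sigma\cap Q)-\mathcal L^1(s(\Gamma)).$$

PROOF: *Step 1. Construction.* Choose $\alpha'\in(\alpha,1)$ and $\epsilon>0$ with $\theta_1:=(1+\epsilon)(3+\alpha')/2<2$. Let $\chi:\mathbb R\to[0,1]$ be smooth and positive exactly on $(0,1)$. With $w_m=2^{-m(1+\epsilon)}$ put
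$$\zeta(s)=\sum_{m\ge m_0}w_m^{1+\alpha'}\sum_{j\in\mathbb Z}\chi\Big(\frac{s-j2^{-m}}{w_m}\Big).$$
The $m$-th term has $C^{1,\alpha}$ norm $O(w_m^{\alpha'-\alpha})$, so $\zeta\in C^{1,\alpha}$. Since $\sum2^mw_m<\infty$, we can fix $m_0$ so large that $\zeta\le1$ and the set $\mathcal C=\{\zeta=0\}\cap[-r/4,r/4]$ has positive measure. An interval of length $h\le1$ contains a whole bump with $2^{-m}\ge ch$. Hence
$$\int_s^{s+h}\sqrt\zeta\ge c\,h^{\theta_1}\qquad(s\in\mathbb R,\ 0\le h\le1).\tag{9}$$

Let $\chi_1(s,u,y'')\ge0$ be a smooth cutoff, supported in the ball of radius $r$ and equal to $1$ on the ball of radius $r/2$. Set
$$g=\chi_1\,(1-\zeta(s))\big(\sqrt{R^2-u^2}-R\big),$$
where $R\ge2$ is so large that $\|g\|_{C^{1,\alpha}}\le\eta$.

In $B_{r/2}(0)$ we use cylindrical coordinates $(\varrho,v)$, defined by $u=\varrho\sin(v/R)$ and $z+R=\varrho\cos(v/R)$, with $|v|<\pi R/2$. There $R/2\le\varrho\le2R$, and $v$ is a 2-Lipschitz function of $y^\perp$. The inequality $z\ge g$ gives $z+R\ge\sqrt{R^2-u^2}+\zeta u^2/(2R)$, whence $\varrho^2\ge R^2+\zeta u^2/2$. Therefore
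$$\varrho\ge R,\qquad\sqrt{1-R^2/\varrho^2}\ge c\,|v|\sqrt{\zeta(s)}\qquad\text{in }\bar\Omega\cap B_{r/2}(0).$$
The speed of a path $\gamma$ in this set is at least $(\dot s^2+(\varrho/R)^2\dot v^2)^{1/2}$. Using the Cauchy–Schwarz inequality, as in Clairaut's relation, we obtain
$$|\dot\gamma|\ge\sqrt{\dot s^2+\dot v^2},\qquad|\dot\gamma|\ge|\dot v|+c\,|v|\sqrt{\zeta(s)}\,|\dot s|.\tag{10}$$

Let $\delta>0$ be small. The constants $c,C$ in this proof do not depend on $\delta$. For $s_0\in\mathcal C$ and $a\in[\delta,2\delta]$, let $x^\pm=x^\pm(s_0,a)$ be the point with $s=s_0$, $\varrho=R$, $v=\pm a$, $y''=0$. Let $\mu_0$ be the law of this point when $s_0$, $a$ and the sign are independent and uniform. As $\zeta(s_0)=0$, the circular arc from $x^\pm$ to $s_0e$ lies on the graph of $g$. So $\operatorname{dist}(x^\pm,I)\le a\le2\delta$, which gives the first assertion.

*Step 2. The cost of changing grooves.* Put $\theta=3/2+\theta_1/4\in(3/2,2)$. We claim that
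$$d(x^\pm,y)\ge a\mp v(y)+c\,\delta^{-1/2}|s(y)-s_0|^\theta\qquad\text{if }d(x^\pm,y)\le4\delta.\tag{11}$$
By symmetry it suffices to consider $x^+$. A geodesic from $x^+$ to $y$ stays in $\bar B_{6\delta}(s_0e)\subset B_{r/2}(0)$. Define the *defect* of a subpath as its length plus the increment of $v$ along it. The defect is additive and, by (10), nonnegative. The total defect is $\mathcal E=d(x^+,y)-a+v(y)$.

Let $h=|s(y)-s_0|$; we may assume $h>0$. The first inequality in (10) gives $\mathcal E\ge h^2/(8\delta)$.

Next put $\tau=h^{1-\theta_1/2}\ge h$. Cut the geodesic at the first and the last time when $|v|\le\tau$. If there is no such time, regard the whole geodesic as an outer piece. On one of the at most three pieces, $s$ changes by at least $h/3$. If this is the middle piece, its defect is at least
$$\sqrt{h^2/9+4\tau^2}-2\tau\ge ch^2/\tau.$$
If it is an outer piece, then $|v|\ge\tau$ along it, and by (9) and (10) its defect is at least $c\tau h^{\theta_1}$. In both cases $\mathcal E\ge ch^{1+\theta_1/2}$. The geometric mean of our two lower bounds for $\mathcal E$ gives (11).

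*Step 3. Oscillation of a competitor.* The measure
$$\lambda:=s_\#\big(\mathcal H^1\llcorner(\Sigma\cap Q)\big)-\mathcal L^1\llcorner s(\Gamma)$$
has mass $E$. Since $s$ is 1-Lipschitz, $\lambda\ge s_\#(\mathcal H^1\llcorner((\Sigma\cap Q)\setminus\Gamma))\ge0$. For $0<H\le r/8$ write $\lambda_H=\lambda([s_0-3H,s_0+3H])$. We claim that if $y^\pm\in\Sigma\cap B_{r/2}(0)$, $|s(y^\pm)-s_0|\le H$ and $\lambda_H<H$, then
$$|(y^+-y^-)^\perp|\le6\sqrt{H\lambda_H}.\tag{12}$$

Follow an arc of $\Sigma$ from $y^\pm$ to its first point on $\Gamma$. As long as its length is at most $H$, it stays in $Q\cap\{|s-s_0|\le2H\}$. Its whole length is therefore at most $\lambda_H$.

Let $\Gamma'$ be the subarc of $\Gamma$ between the two points so reached. It stays in $\{|s-s_0|\le3H\}$. Otherwise it would cover twice an interval of length $H$ in $[s_0-3H,s_0+3H]$, giving $\lambda_H\ge H$. Hence $\ell:=\mathcal L^1(s(\Gamma'))\le6H$ and $\mathcal H^1(\Gamma')\le\ell+\lambda_H$. The change of $y^\perp$ between the ends of $\Gamma'$ is at most
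$$\big(\mathcal H^1(\Gamma')^2-\ell^2\big)^{1/2}\le\sqrt{13H\lambda_H}.$$
Adding $2\lambda_H$ for the two connecting arcs proves (12).

*Step 4. The gain.* Put $G(s_0,a)=2a-\operatorname{dist}(x^+,\Sigma)-\operatorname{dist}(x^-,\Sigma)$. Suppose $G>0$, and let $y^\pm\in\Sigma$ be nearest to $x^\pm$. Then $d(x^\pm,y^\pm)\le4\delta$, and (11) gives
$$G+c\,\delta^{-1/2}\max_\pm|s(y^\pm)-s_0|^\theta\le D:=v(y^+)-v(y^-)\le2|(y^+-y^-)^\perp|\le24\delta.$$
With the same $c$, choose $H\in\{2^j:j\in\mathbb Z\}$ such that $D\le c\,\delta^{-1/2}H^\theta\le4D$. Then $|s(y^\pm)-s_0|\le H$. Since $\theta>3/2$ and $D\le24\delta$, we also have $D\le H\le r/8$ for small $\delta$.

It follows that $D\le12\sqrt{H\lambda_H}$. This comes from (12) if $\lambda_H<H$, and from $D\le H$ otherwise. Consequently, for small $\delta$,
$$G\le D\le\frac{144H\lambda_H}{D}\le C\delta^{1/2}H^{1-\theta}\lambda_H,\qquad H^3\le H^{2\theta-1}\le C\delta\lambda_H\le E.$$
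So for all $s_0$ and $a$,
$$G(s_0,a)\le C\delta^{1/2}\sum_{H=2^j\le E^{1/3}}H^{1-\theta}\,\lambda([s_0-3H,s_0+3H]).$$
The integral of $\lambda([s_0-3H,s_0+3H])$ over $s_0\in\mathbb R$ equals $6HE$. As $\theta<2$, the mean of $G$ is at most $C\delta^{1/2}E^{1+\kappa}$ with $\kappa=(2-\theta)/3$. Choosing $\delta$ small proves the second assertion. □

The second lemma bounds the length that a competitor can save near a segment. Given $L,\tau>0$, we say that $\Sigma$ *follows $[0,Le]$ up to $\tau$*, with parameter $\sigma$, if for every $t\in[\tau,L-\tau)$ it meets the half-ball
$$\{q:\ s(q)>t,\ |q-te|\le\sigma t\}.\tag{13}$$
This property persists when $\tau$ increases, and it is vacuous for $\tau\ge L/2$.

**Lemma 7.2.** *Let $0<\omega<1$, $\sigma=\omega^2/24$ and $Q=\{|y^\perp|\le\omega s(y)\}$. Suppose that a continuum $\Sigma$ of finite length follows $[0,Le]$ up to $\tau$. Then there is $b>0$ such that*
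$$\mathcal H^1(\Sigma\cap Q)\ge L-3\tau+\sigma b,$$
*and such that, if $2b<L-\tau$, the set $\Sigma\cap Q$ contains an arc from $B_{2b}(0)$ to $\{s\ge L-\tau\}$.*

PROOF: If $\tau\ge L/2$, take $b=\tau$. Otherwise put $t_0=\tau$. Given $t_m<L-\tau$, choose $q_m\in\Sigma$ in the half-ball (13) with $t=t_m$. Let $K_m$ be the component of $\Sigma\cap Q$ containing $q_m$, and put $t_{m+1}=\max_{K_m}s>t_m$. These components are distinct. By (c), each $K_m$ with $m\ge1$ contains a point $w\in\partial Q$.

For $w\in\partial Q$ and $t>0$ we have
$$|w-te|-(s(w)-t)\ge4\sigma t.$$
Indeed, if $s(w)\le t/2$, the left side is at least $t$. Otherwise it equals
$$\frac{\omega^2s(w)^2}{|w-te|+s(w)-t}\ge\frac{\omega^2s(w)}3\ge\frac{\omega^2t}6.$$

Any three points of $K_m$ lie on a possibly degenerate tripod in $K_m$. So $\mathcal H^1(K_m)$ is at least half the sum of their mutual distances. Apply this to $q_m$, $w$ and a point with $s=t_{m+1}$. For $m\ge1$ we get
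$$\mathcal H^1(K_m)\ge\tfrac12\big(2t_{m+1}-t_m-s(w)+|w-t_me|\big)-\sigma t_m\ge t_{m+1}-t_m+\sigma t_m.$$
Since $\Sigma$ has finite length, the process stops at some $t_{M+1}\ge L-\tau$. Also $\mathcal H^1(K_0)\ge t_1-(1+\sigma)\tau$. Summation gives the required inequality with $b=t_M$. The required arc runs in $K_M$ from $q_M$ to a point with $s=t_{M+1}$. □

PROOF OF THEOREM 1.2: *Step 1. Construction.* For $i\ge1$ let $f_i$ be the unit vector of the $(s,u)$-plane with polar angle $2^{-i}$. Put $\omega_i=2^{-i-3}$ and $\sigma_i=\omega_i^2/24$. Let $Q_i$ be the cone of Lemma 7.2 with axis $f_i$ and $\omega=\omega_i$. These cones meet only at the origin. For lengths $l_i$ to be chosen, set
$$\Sigma_0=\bigcup_{i\ge1}[0,l_if_i],\qquad l=\sum_il_i.$$

On $(0,l_i)$ let $\rho_i(t)=\min\{\sigma_it,\ l_i-t\}$. For each $i$ define a two-sided sequence by
$$t_0=l_i/2,\qquad t_{m+1}=t_m+\rho_i(t_m)/4,\qquad m\in\mathbb Z.$$
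It tends geometrically to $0$ and to $l_i$. We call the points $p=t_mf_i$ the *sites* of the $i$-th segment, and we put $r_p=\rho_i(t_m)/100$. The balls $B_{r_p}(p)$ are disjoint and lie in $Q_i$.

By scaling, the sum of $r_p^{\kappa/2}$ over the sites of the $i$-th segment equals $C_il_i^{\kappa/2}$, with $C_i<\infty$ independent of $l_i$. Choose $l_i$ so small that
$$C_il_i^{\kappa/2}\le2^{-i},\qquad l_i^{\kappa/2}\le4^{-i}\sigma_i^2/800.\tag{14}$$
Then choose $\eta_p\in(0,r_p]$ with
$$\sum_p\eta_p\Big(\frac9{\sigma_ir_p}\Big)^2\le\frac12,\tag{15}$$
where $i$ is the index of the segment containing $p$.

Apply Lemma 7.1 at each site $p$, with axis $f_i$ and parameters $r_p,\eta_p$. This gives functions $g_p$ and measures $\mu_p$. The function $g=\sum_p g_p$ is of class $C^{1,\alpha}$, because $\sum_p\eta_p<\infty$. Take a smooth bounded convex domain $\Omega_0\subset\{z>0\}$ containing $B_1(0)\cap\{z>0\}$, and define
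$$\Omega=\Omega_0\cup\{g<z\le0\},\qquad\varphi^+=\sum_pr_p^{\kappa/2}\mu_p.$$
Then $\Omega$ is a $C^{1,\alpha}$ domain, $\Sigma_0$ is a network of length $l$, and $\varphi^+\ll\mathcal H^2$ is a finite measure on $\partial\Omega$.

Let $\Sigma$ be any network with $\mathcal H^1(\Sigma)\le l$. We have
$$MK(\Sigma)-MK(\Sigma_0)=\sum_pr_p^{\kappa/2}\Delta_p,\qquad\Delta_p:=\int\big(\operatorname{dist}(x,\Sigma)-\operatorname{dist}(x,\Sigma_0)\big)\,d\mu_p.$$
Let $\tau_i\le l_i/2$ be the infimum of those $\tau$ for which $\Sigma$ follows $[0,l_if_i]$ up to $\tau$, with parameter $\sigma_i$. Put $T_0=\sum_i\tau_i$.

*Step 2. The total gain is small.* Let $T>T_0$ and $\tau_i'=\tau_i+2^{-i}(T-T_0)$, so that $\sum_i\tau_i'=T$. Lemma 7.2 gives numbers $b_i>0$ with $\mathcal H^1(\Sigma\cap Q_i)\ge l_i-3\tau_i'+\sigma_ib_i$. Since $\sum_i\mathcal H^1(\Sigma\cap Q_i)\le l$, it follows that
$$\sigma_ib_i\le3T,\qquad\mathcal H^1(\Sigma\cap Q_i)\le l_i+3(T-\tau_i').\tag{16}$$

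Let $p=tf_i$ be a site. Suppose first that $T<\sigma_ir_p$. Then $2b_i<t-r_p$ and $t+r_p<l_i-\tau_i'$. So the arc of Lemma 7.2 exists, and Lemma 7.1 applies to it with $Q=Q_i$. By (16), $E\le3T+2b_i\le9T/\sigma_i$. Hence $\Delta_p\ge-\eta_p(9T/\sigma_i)^{1+\kappa}$.

If instead $T\ge\sigma_ir_p$, the first assertion of Lemma 7.1 gives $\Delta_p\ge-\eta_p\ge-\eta_p(T/(\sigma_ir_p))^{1+\kappa}$. Using (15) and letting $T\to T_0$, we obtain
$$\sum_pr_p^{\kappa/2}\max\{-\Delta_p,0\}\le\tfrac12T_0^{1+\kappa}.\tag{17}$$

*Step 3. One site loses more.* Suppose $T_0>0$, and choose $i$ with $\tau_i\ge2^{-i}T_0$. There is $t\in[\tau_i/2,\ l_i-\tau_i/2)$ for which the half-ball (13), taken along $f_i$, misses $\Sigma$. Put $\rho=\rho_i(t)\ge\sigma_i\tau_i/2$.

Let $t_{m-1}\le t<t_m$ and $p=t_{m+1}f_i$. As $\rho_i$ is 1-Lipschitz, both $\rho$ and $\rho_i(t_m)$ lie between $\frac34\rho_i(t_{m-1})$ and $\frac54\rho_i(t_{m-1})$. Therefore
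$$\tfrac3{20}\rho\le t_{m+1}-t\le\tfrac34\rho,\qquad \rho/400\le r_p\le\rho/50.$$
The ball $B_{\rho/7}(p)$ lies in the empty half-ball. Thus $\Delta_p\ge\rho/7-r_p-\eta_p\ge\rho/10$, and by (14),
$$r_p^{\kappa/2}\Delta_p\ge\frac{\rho^{1+\kappa/2}}{200}\ge\frac{\sigma_i^2}{800}\,l_i^{-\kappa/2}\,\tau_i^{1+\kappa}\ge T_0^{1+\kappa}.$$

*Step 4. Conclusion.* By Step 3 and (17),
$$MK(\Sigma)-MK(\Sigma_0)\ge\tfrac12T_0^{1+\kappa}\ge0.$$
So $\Sigma_0$ solves (1).

If $\Sigma$ is also a solution, then $T_0=0$. Fix $i$. For every small $T>0$, Lemma 7.2 and (16) give an arc of $\Sigma$ from $B_{6T/\sigma_i}(0)$ to $\{y\cdot f_i\ge l_i-T\}$, of length at most $l_i+3T$. As $T\to0$ these arcs converge to $[0,l_if_i]$. Hence $\Sigma\supset\Sigma_0$. A continuum strictly containing $\Sigma_0$ has length greater than $l$, so $\Sigma=\Sigma_0$. □

By Theorem 5.1, the measure $\psi$ has no atoms in this example. Thus Theorem 4.1 also fails for $C^{1,\alpha}$ domains when $n\ge3$ and no condition on balls is imposed.
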